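# Minimax Regret for Learning Linear Dynamical Systems from Scratch, in All Dimensions and Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online control of an unknown stabilizable linear system with $n$ states and $d$ inputs, when no stabilizing controller is given. For strongly stabilizable systems of bounded Frobenius norm, Lale et al. (2022) obtain regret $\mathrm{poly}(n,d)\sqrt T$ plus a transient exponential in $n+d$. We determine the minimax regret on this class. Measured against the optimal controller on the same noise, and for fixed class parameters and confidence level, it is
$$d\sqrt{\max\{n,T\}}+\sqrt{n\min\{n,T\}}$$
up to logarithmic factors, for all $n,d$ and all $T\gtrsim\log(2nd)$. Thus no exponential dependence on dimension is needed, and the state dimension leaves the $\sqrt T$ term. Our algorithm stabilizes the system through a random sketch of the inputs, in a number of steps that does not grow with $n$ or $d$. It then reduces the cost of this controller by a power iteration run in closed loop.

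## 1 INTRODUCTION

We consider the linear quadratic regulator (LQR) with unknown dynamics. The learner sees one trajectory and pays for every step, including those taken before it can stabilize the system.

**Learning without a stabilizing controller:** Lale et al. (2022) assume that the system $[A\ B]$ is $(\kappa,\gamma)$-stabilizable and has Frobenius norm at most $S$. Their main theorem gives regret $\tilde O(\mathrm{poly}(n,d)\sqrt T)$ for long enough $T$.

**The exponential transient:** Their bound contains an additive term of size at least $(n+d)^{n+d}$, so the polynomial rate applies only at exponentially long horizons. Chen and Hazan (2021) have a similar term and prove an exponential lower bound. However, their hard systems have $S\asymp\sqrt n$.

**The leading term:** Given a stabilizing controller, Simchowitz and Foster (2020) attain $\tilde O(d\sqrt{nT})$. Their matching lower bound needs order $n$ closed-loop singular values bounded away from zero, so again $S\gtrsim\sqrt n$. Neither lower bound determines the dependence on dimension for a given $S$.

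**Table 1:** Regret bounds under Gaussian noise, omitting logarithms and the dependence on norms and confidence. The bounds marked † do not use a Frobenius constraint.

| Work | Regret | Setting | Initial controller |
|---|---|---|---|
| Simchowitz and Foster (2020)† | $d\sqrt{nT}+(n+d)^2$ | Stabilizable | Required |
| Perdomo et al. (2021) | $\sqrt{(n+d)^3T}$ | Stabilizable | Required |
| Chen and Hazan (2021)† | $\mathrm{poly}(n,d)\sqrt T+{}$exponential term | Controllable | Not required |
| Lale et al. (2022) | $\mathrm{poly}(n,d)\sqrt T+(n+d)^{O(n+d)}$ | Stabilizable | Not required |
| **This work** | $(d+\sqrt n)\sqrt T+d\sqrt n$ | Stabilizable | Not required |

**Contributions:**

**1)** We give an algorithm, SketchL, that finds a stabilizing gain in a number of steps bounded independently of $n$ and $d$.

**2)** We bound its regret at every horizon. Against the optimal controller on the same noise, the leading term is $\tilde O(Sd\sqrt T)$. Since $S=O(\sqrt n)$ for bounded operator norms, this is never worse in dimension than $d\sqrt{nT}$. The transient is $\tilde O(n+d^2)$ times a factor exponential only in $\min\{d,S^2+\log(1/\delta)\}$. For $T\ge n$, the term $\sqrt{nT}$ in Table 1 comes from the fluctuation of the optimal controller's own cost.

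**3)** We prove a lower bound that matches in $n$, $d$ and $T$ jointly, up to logarithms. It includes a cost of about $d\sqrt n$ for finding an unstable mode and its actuator at the same time.

## 2 PRELIMINARIES

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $a\wedge b=\min\{a,b\}$. For a square matrix, put $s(L)=\sum_{t\ge0}\|L^t\|$.

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^d$ and known stage cost $x_t^\top Qx_t+u_t^\top Ru_t$. Let $\mathcal F_t$ be the history up to and including the choice of $u_t$.

**Assumption 2.1 (Noise).** Given $\mathcal F_t$, the vector $w_t$ has mean zero and covariance $I$, and $\mathbb E[e^{v^\top w_t}\mid\mathcal F_t]\le e^{\sigma^2\|v\|^2/2}$ for all $v$.

**Assumption 2.2 (System).** We have $R=I$ and $Q\succeq I$, and $(A,B)$ is stabilizable with Riccati solution $P_*$. For known $H\ge2$ and $S\ge1$,
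$$\|A\|,\|B\|,\|P_*\|\le H,\qquad \|[A\ B]\|_F\le S .$$

These assumptions cover the setting of Lale et al. (2022), where $\underline\alpha I\preceq Q,R\preceq\bar\alpha I$. Scale the noise to unit variance, divide the cost by $\underline\alpha$, and change input coordinates so that $R=I$. This does not increase $\|B\|_F$. Their Lemma 2.1 bounds the Riccati solution by $\bar\alpha\kappa^2(1+\kappa^2)/\gamma$, so we may take
$$H=\max\{2,\ S,\ \bar\alpha\kappa^2(1+\kappa^2)/(\underline\alpha\gamma)\}.$$
Their noise is coordinatewise $\sigma_w$-sub-Gaussian. This gives $\sigma=\sigma_w$ for conditionally independent coordinates, and $\sigma\le\sqrt n\,\sigma_w$ in general, by Hölder's inequality.

The optimal gain $K_*=-(I+B^\top P_*B)^{-1}B^\top P_*A$ and its closed loop $L_*=A+BK_*$ satisfy $\|K_*x\|\le H^2\|Ax\|$ and
$$K_*=-B^\top P_*L_*,\qquad P_*=Q+A^\top P_*L_*=Q+K_*^\top K_*+L_*^\top P_*L_*.\tag{1}$$

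The regret is
$$\mathrm R(T)=\sum_{t<T}\big(x_t^\top Qx_t+\|u_t\|^2-\operatorname{Tr}P_*\big).$$
Let $\mathrm R_*(T)$ be the same quantity for the trajectory $(x_t^*,u_t^*)$ of $K_*$ on the same noise. The cost of learning is the *excess regret* $\bar{\mathrm R}(T)=\mathrm R(T)-\mathrm R_*(T)$, as in Faradonbeh et al. (2020).

**Constants:** The letter $c$ denotes a positive absolute constant, and $C$ a positive number at most $H^c$. For a failure probability $\delta\in(0,1)$, set
$$\ell=\lceil c\log(2T/\delta)\rceil,\qquad m=\min\big\{d,\ \lceil C(S^2+\log(2/\delta))\rceil\big\}.$$
The letter $\Lambda$ denotes a number at most $e^{Cm}(\sigma S\ell)^c$. The values of $c,C,\Lambda$ may change between occurrences. In tuning parameters they are taken sufficiently large.

## 3 SKETCHL

The algorithm receives $Q,H,S,\sigma,\delta,T$. If one of its operations is undefined, it plays zero from then on. This happens only on the failure event.

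Both phases use the following routine. To *dither* a gain $K$ for $\tau$ steps at level $\eta$, play $u_t=Kx_t+\nu_t$ with fresh $\nu_t$ uniform on $\{\pm\eta\}^d$, and return
$$\hat B=\frac1{\tau\eta^2}\sum_t x_{t+1}\nu_t^\top.\tag{2}$$

### 3.1 Adaptive Control with Sketched Inputs

Put $\lambda=1/(8H^3)$. Choose, in this order, an integer $J=C$, numbers $\chi=e^C$, $\epsilon=e^{-C}$, $\Gamma=e^C$, and an integer $b_0=\Lambda$. For $j\ge0$ define
$$b_j=2^jb_0,\qquad q_j=1+\sqrt n/b_j,\qquad a_j=b_j\sqrt{q_j},\qquad\lambda_j=(2-2^{-j/2})\lambda .$$

Round $j$ acts through an *actuator* $N_j\in\mathbb R^{d\times m}$. If $m=d$, let $N_0=I$. Otherwise $N_0$ has independent $\mathcal N(0,1/m)$ entries.

Let $E=[I_m\ 0\ \cdots\ 0]^\top\in\mathbb R^{m(J+1)\times m}$, and let $\Pi$ shift the $J+1$ blocks down by one. Given $D\in\mathbb R^{m\times m}$, define for $F\in\mathbb R^{m\times m(J+1)}$ and square $G$
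$$\phi_D(F,G)=\|FGF^\top\|+\sum_{i=0}^J(1-\lambda)^{-2i}\|W_i^\top GW_i\|,\qquad W_i=(\Pi+EDFG)^iED .$$
To *rest* with a gain $K$ in round $j$, play zero twice and then $u_t=Kx_t$ for $b_j^2$ steps.

**Round $j=0,1,\dots$**

1. **Probe.** For $i=1,\dots,2m$, play $a$ times column $i$ (modulo $m$) of $N_j$, then zero for $J$ steps. Record the $J+1$ resulting states divided by $a$.
   - In round $0$, use $a=\Gamma^ia_0$ and run the probes consecutively.
   - In later rounds, use $a=a_j$ and rest with $\bar K_{j-1}$ after each probe.

   The first and last $m$ probes give two estimates $\hat M_j,\hat M_j'$ of
   $$M_j=[BN_j\ \ ABN_j\ \cdots\ A^JBN_j].$$
2. **Normalize.** Put $D_0=I$. For $j\ge1$ put $D_j=\hat V_j^{-1/2}$, where $\hat V_j$ is the symmetric part of
   $$\hat Y_{j-1}^\top\hat M_jE+\lambda_{j-1}\hat Y_{j-1}^\top\hat Y_{j-1}'+\lambda_{j-1}^2I.$$
   Set $\hat Y_j=\hat M_jED_j$ and $\hat Y_j'=\hat M_j'ED_j$.
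3. **Design.** Let $F_j$ minimize $\phi_{D_j}(F,\hat M_j^\top\hat M_j')$ over $\|F\|\le\chi$, to additive accuracy $1$. Set $\bar K_j=N_jD_jF_j\hat M_j^\top$.
4. **Refine.** Rest with $\bar K_j$, then dither it for $b_j^2$ steps at level $\eta=\sqrt{q_j/b_j}$. Set $N_{j+1}=\hat B^\top\hat Y_j$.

The phase ends after the first round with $2^j\ge d+\sqrt n$. It passes on $K_0=\bar K_j$ and $\tau_0=b_j^2$.

Step 3 can be done by a grid search in $m^2(J+1)$ variables. For fixed $H,S,\delta$, its size does not grow with $n$ or $d$.

### 3.2 Optimizing Adaptive Control

For a stabilizing $K$ with $L=A+BK$, write $P_K=\sum_t(L^\top)^t(Q+K^\top K)L^t$. We will show that $\|P_{K_0}\|\le\bar H/2$ for a known $\bar H=C$. Set
$$\alpha=(1+H^2\bar H)^{-1},\qquad\beta=\alpha/H^2,\qquad\tau_k=\lceil\tau_0(1+\beta/2)^k\rceil .$$

**Epoch $k=0,1,\dots$**

1. Play $K_k$ for $\tau_k$ steps and estimate $A+BK_k$ by least squares. Replace each singular value $r$ of the estimate by $(r-\varrho_k)_+$, where $\varrho_k=C\sigma^2\sqrt{(n+\ell)/\tau_k}$. Call the result $\hat L$.
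2. Compute $\hat P=\sum_t(\hat L^\top)^t(Q+K_k^\top K_k)\hat L^t$.
3. Dither $K_k$ for $\tau_k$ steps with $\eta_k^2=S\sqrt{\ell/\tau_k}$.
4. Set $K_{k+1}=K_k-\alpha(K_k+\hat B^\top\hat P\hat L)$.

## 4 THEORETICAL ANALYSIS

Section 4.1 explains why the first phase cannot rely on accurate estimates. Section 4.2 gives the guarantees for the two phases. Sections 4.3 and 4.4 state the upper and lower bounds.

### 4.1 Challenges in High Dimension

A random input direction needs energy $d$ to have unit effect, and an impulse response needs energy $n$ to be estimated in norm. Identifying even the sketched system in this way would cost $nd$.

We use impulses of squared amplitude about $\sqrt n$. The estimates $\hat M,\hat M'$ are then mostly noise, but $\hat M^\top\hat M'$ is close to $M^\top M$. This Gram matrix suffices for design. Write $\Omega=BB^\top$.

**Lemma 4.1 (Gain from a Gram matrix).** Let $M=[BN\ \cdots\ A^JBN]$ and $Y=BND$. Suppose that
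$$\|BN\|\le3H^3,\quad\|D\|\le2/\lambda,\quad\|YY^\top-\Omega\|\le2\lambda,\quad\|\hat G-M^\top M\|\le3\epsilon .$$
If $F$ minimizes $\phi_D(\cdot,\hat G)$ as in Step 3, then $\|FM^\top\|\le C$ and $s(A+YFM^\top)\le C$.

The gain must be implemented with $\hat M$ in place of $M$. A large error is harmless if it is nearly orthogonal to the directions in which the system acts.

**Lemma 4.2 (Noisy sensor).** In the setting of Lemma 4.1, let $\hat M=M+\Delta$ with $\|\Delta^\top A\|,\|\Delta^\top M\|\le\epsilon$. Let $\bar L=A+YF\hat M^\top$, and let $Z$ be the vertical stack of $A$, $\Delta^\top A$ and $\hat M^\top$. Then for all $x$ and $i\ge1$,
$$\|\bar L^ix\|+\|Z\bar L^ix\|\le e^{C-i/C}\|Zx\| .$$

### 4.2 Benefits of Refining the Sketch

The first gain stabilizes the system but costs about $d\sqrt n$ per step. Each later round halves the excess squared norms of the actuator and the sensor. The next lemma shows that the ideal update preserves the quality of the actuator, without any spectral gap.

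**Lemma 4.3 (Actuator update).** Suppose $\Omega\preceq YY^\top+\mu I$ with $\mu>0$, and let $V=Y^\top\Omega Y+\mu Y^\top Y+\mu^2I$. Then
$$0\preceq\Omega-\Omega YV^{-1}Y^\top\Omega\preceq\mu I.$$

Define
$$\mathcal D_T=\sum_{t<T}\|u_t-K_*x_t\|^2,\qquad U=d\sqrt n+d\sqrt{T\wedge d^2}+\sqrt{n(T\wedge n)}.$$
Note that $U\le2(n+d^2)$. The next two lemmas hold together with probability at least $1-3\delta/4$.

**Lemma 4.4 (First phase).** Every $\bar K_j$ computed before time $T$ is stabilizing, and $\bar K_0$ is computed after $2m(J+1)$ steps. The phase contributes at most $\Lambda U$ to $\mathcal D_T$. If it ends before time $T$, then $K_0$ has rank at most $m$ and $\|P_{K_0}\|\le C$.

**Lemma 4.5 (Second phase).** Every $K_k$ is stabilizing. The phase contributes at most $C\sigma^6Sd\sqrt{T\ell}+\Lambda U$ to $\mathcal D_T$.

### 4.3 Regret Upper Bound of SketchL

**Theorem 4.1 (Regret of SketchL).** Suppose Assumptions 2.1 and 2.2 hold. For all $n,d,T\ge1$, with probability at least $1-\delta$,
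$$\bar{\mathrm R}(T)\le C\sigma^6\,Sd\sqrt{T\ell}+e^{Cm}(\sigma S\ell)^c\,U,\qquad e^{Cm}\le\min\{e^{Cd},\,e^{CS^2}\delta^{-C}\}.$$
On the same event,
$$\mathrm R(T)\le C\sigma^6(Sd+n)\sqrt{T\ell}+\Lambda(n+d^2).$$
If the noise coordinates are conditionally independent, this improves to
$$\mathrm R(T)\le C\sigma^6(Sd+\sqrt n)\sqrt{T\ell}+\Lambda U.$$

In particular, under the assumptions of Lale et al. (2022) and for fixed class parameters and $\delta$, the regret is $\tilde O(\mathrm{poly}(n,d)\sqrt T)$ at every horizon. The degree of the polynomial is absolute.

### 4.4 Regret Lower Bounds

In this subsection $Q=R=I$ and $w_t\sim\mathcal N(0,I)$. All hard systems satisfy Assumption 2.2 and lie in the class of Lale et al. (2022), with absolute constants $H,S,\kappa,\gamma$.

**Theorem 4.2 (Matching lower bound).** There are absolute constants $c_1,c_2>0$ with the following property. For all $n,d\ge1$, all $T\ge c_1\log(2nd)$ and every randomized learner, there is a system on which, with probability at least $1/4$,
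$$\bar{\mathrm R}(T)\ge c_2\Big(d\sqrt T+d\sqrt{n/\log(2nd)}+\sqrt{n(n\wedge T)}\Big).$$

Fix $\delta<1/4$ and any class parameters that admit these systems. Together, the two theorems show that the minimax $(1-\delta)$-quantile of $\bar{\mathrm R}(T)$ is the rate in the abstract.

The factor $\delta^{-C}$ in the transient cannot be replaced by a power of $\log(1/\delta)$.

**Proposition 4.3 (Price of confidence).** Let $n=1$, $d=2k$ and $T=k+1$, with $k$ sufficiently large. For every learner there is a system on which $\bar{\mathrm R}(T)\ge2^{k-1}$ with probability greater than $2^{-2k^2}$. Hence no regret bound is polynomial in all of $n,d,T,\log(1/\delta)$.

## 5 RELATED WORK

**Finite-time regret guarantees:** Abbasi-Yadkori and Szepesvári (2011) proved $\sqrt T$ regret under a Frobenius bound, with exponential dependence on dimension. Perdomo et al. (2021) use Hilbert–Schmidt bounds and a warm start to replace $n$ by spectral properties of the noise covariance. For isotropic noise their rate is the one in Table 1. Their lower bound grows with the trace of the covariance. Theorem 4.1 shows that, for identity covariance, such growth in the $\sqrt T$ term requires $\|[A\ B]\|_F$ itself to grow. Liu (2026) classifies local minimax rates in $T$ for structured models, and Boveiri and Mohajerin Esfahani (2026) obtain nearly dimension-free guarantees for mirror-descent adaptive laws. We know of no earlier joint characterization in $n,d,T$ for LQR without a stabilizing controller.

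**Finding a stabilizing controller:** Hu et al. (2022) and Zhang et al. (2024) avoid exponential growth in $n$ by learning the unstable subspace. They assume diagonalizability and eigenvalue gaps. The state bound of Zhang et al., which allows noise, remains exponential in $d$.

**Techniques used here:** The geometrically growing probes of round $0$ come from Chen and Hazan (2021). Sketching followed by power iteration is standard in numerical linear algebra (Halko et al., 2011; Hardt and Price, 2014), and Huang et al. (2021) use a noisy power method in bandits. Our second phase is the natural policy gradient of Fazel et al. (2018), with slowly growing epochs as in Cassel and Koren (2021). Appendix E.1 adapts the Assouad argument of Simchowitz and Foster (2020) and Perdomo et al. (2021). The new parts are control with sensors and actuators that are inaccurate in norm, their refinement on one trajectory, the gradient estimate that removes $n$ from the leading term, and the lower bounds for unstable systems.

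## 6 CONCLUSION

On a Frobenius ball of strongly stabilizable systems, learning from scratch has polynomial cost in both dimensions, and we have identified that cost up to logarithms. We have not optimized the dependence on $H$, $S$ and $\delta$, and the constants are too large for practical use. When $S^2\asymp d\asymp n$, our transient is again exponential in $n$, in agreement with the noiseless lower bound of Chen and Hazan (2021).

# Supplementary Material

Appendix A proves the deterministic Lemmas 4.1–4.3. Appendices B and C analyze the two phases, and Appendix D completes the proof of Theorem 4.1. Appendix E proves the lower bounds. Appendix F states the standard tools (F1)–(F5).

In Appendices B–D, the sketch fails with probability at most $\delta/2$. We use at most $cT^2$ other events. Each fails with conditional probability at most $ce^{-\ell}$ when the earlier ones hold, so they contribute at most $\delta/4$ in total. For a block cut off by the horizon, only the cost bounds before time $T$ are needed.

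## A STABILIZING GAINS FROM INACCURATE ESTIMATES

### A.1 Proof of Lemma 4.1

Put $G=M^\top M$. By induction, for $i\le J$ the matrix $W_i$ is supported on the first $i+1$ blocks, and $(A+YFM^\top)^iY=MW_i$. Therefore
$$\phi_D(F,G)=\|FM^\top\|^2+\sum_{i=0}^J(1-\lambda)^{-2i}\|(A+YFM^\top)^iY\|^2.\tag{3}$$

*A good candidate exists.* We have $\|Y\|\le2H$. Let $K_\circ=-Y^\top P_*L_*$. By (1),
$$L_\circ:=A+YK_\circ=L_*+(\Omega-YY^\top)P_*L_* .$$
Since $s(L_*)\le2H^{3/2}$ and $\|P_*L_*\|\le H^{3/2}$, (F1) gives $s(L_\circ)\le4H^{3/2}$ and $\|L_\circ^i\|\le C(1-2\lambda)^i$.

For $\mu>0$, put $F_\mu=K_\circ M(G+\mu^2I)^{-1}$ and $K_\mu=F_\mu M^\top$. The singular value decomposition of $M$ gives
$$\|F_\mu\|\le C/\mu,\qquad\|K_\mu\|\le C,\qquad\|(K_\mu-K_\circ)M\|\le C\mu.$$
For $k\le J$, the matrix $L_\circ^kY=A^kY+\sum_{r<k}A^{k-1-r}YK_\circ L_\circ^rY$ equals $M$ times a matrix of norm at most $C$. Hence $\|(K_\mu-K_\circ)L_\circ^kY\|\le C\mu$. Telescoping gives
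$$\|(A+YK_\mu)^iY-L_\circ^iY\|\le\mu C^{J+1}\qquad(i\le J).$$
Take $\mu=e^{-C}$ small enough and $\chi\ge C/\mu$. Then $\phi_D(F_\mu,G)\le C_1$, where $C_1\le H^c$ does not depend on $J$.

*The chosen gain is good.* For $\|F\|\le\chi$, the function $\phi_D(F,\cdot)$ is $e^C$-Lipschitz in operator norm within distance $1$ of $G$. So for small enough $\epsilon$, the chosen $F$ has $\phi_D(F,G)\le C_1+3$. Put $K=FM^\top$ and $L=A+YK$. By (3),
$$\|K\|\le C,\qquad\|L^iY\|\le C(1-\lambda)^i\quad(i\le J),$$
with $C$ independent of $J$.

It remains to control directions that the inputs do not reach. Use the identity
$$L^t=L_\circ^t+\sum_{i<t}L^iY(K-K_\circ)L_\circ^{t-1-i}.$$
With $s_r=\sum_{t\le r}\|L^t\|$, it gives
$$s_r\le C+C\sum_{i\le r}\|L^iY\|\le C+C(1-\lambda)^Js_r.$$
Choose $J$ so that $C(1-\lambda)^J\le1/2$. Then $s_r\le C$ for every $r$. ∎

### A.2 Proof of Lemma 4.2

With $L$ as above, $\bar L=L+YF\Delta^\top$ and $\|\Delta^\top Y\|,\|\Delta^\top L\|\le C\epsilon$. Let $\theta=4H\chi\,s(L)$ and define the norm
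$$|x|=\sum_{t\ge0}\|L^tx\|+\theta\|\Delta^\top x\| .$$
For small enough $\epsilon$, we have $\theta\|\Delta^\top L\|\le1/2$ and $\chi\|\Delta^\top Y\|\le1/4$. Also $s(L)\|YF\|\le\theta/2$. Hence
$$|\bar Lx|\le\sum_{t\ge1}\|L^tx\|+\tfrac12\|x\|+\tfrac34\theta\|\Delta^\top x\|\le\Big(1-\frac1{4s(L)}\Big)|x| .$$
Moreover, $|\bar Lx|\le|Ax|+|YF\hat M^\top x|\le e^C\|Zx\|$ and $\|x\|+\|Zx\|\le e^C|x|$. These three bounds prove the lemma. ∎

### A.3 Proof of Lemma 4.3

Let $X=B^\top Y(Y^\top Y+\mu I)^{-1/2}$. Since $BB^\top\preceq YY^\top+\mu I$,
$$B^\top B-XX^\top=\mu B^\top(YY^\top+\mu I)^{-1}B\preceq\mu I.$$
Next, $\Omega YV^{-1}Y^\top\Omega=BX(X^\top X+\mu I)^{-1}X^\top B^\top$. Subtracting this from $\Omega$ leaves $\mu B(XX^\top+\mu I)^{-1}B^\top$. That matrix lies between $0$ and $\mu I$, because $B^\top B\preceq XX^\top+\mu I$. ∎

## B ANALYSIS OF THE FIRST PHASE

Write
$$Y_j=BN_jD_j,\quad\Delta_j=\hat M_j-M_j,\quad\Delta_j'=\hat M_j'-M_j,\quad\epsilon_j=2^{-j/2}\epsilon,\quad p_j=1+2^{-j}d.$$
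Let $Z_j$ be the matrix of Lemma 4.2 for round $j$. We prove the following statements by induction, omitting terms with index $-1$.

- **(I1)** $\|BN_j\|\le3H^3$ and $\|N_j\|\le\Lambda\sqrt{p_j}$.
- **(I2)** For $X\in\{A,B,M_j,M_{j-1},\Delta_{j-1}\}$, both $\|X^\top\Delta_j\|$ and $\|X^\top\Delta_j'\|$ are at most $\epsilon_j$. Also $\|\Delta_j^\top\Delta_j'\|\le\epsilon_j$ and $\|\Delta_j\|\le\epsilon_j+\Lambda_1(\sqrt n/b_j)^{1/2}$.
- **(I3)** $\|D_j\|\le2/\lambda$ and $\|Y_jY_j^\top-\Omega\|\le\lambda_j$.
- **(I4)** At the end of each rest with $\bar K_j$, and throughout and at the end of its dither, $\|Z_jx_t\|\le\Lambda_2\sqrt{q_j}$ and $\|x_t\|\le\Lambda_2\sqrt n$.

The number $\Lambda_1$ depends only on the noise bounds, and $\Lambda_2$ only on those and $\Lambda_1$. No $\Lambda$ in B.1–B.4 depends on $j$ or $b_0$. We can therefore choose $b_0$ last, so that every term $\Lambda/\sqrt{b_j}$ below is a small fraction of $\epsilon_j$.

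For $j=0$, (I1) and (I3) follow from (F2), (F4) and the choice of $m$. They are immediate if $m=d$. By (F2), we may also assume that for all $r<t<T$,
$$\|Aw_t\|,\|A^\top w_t\|\le\Lambda,\qquad\|w_t\|\le\Lambda\sqrt n,\qquad|w_r^\top w_t|\le\Lambda\sqrt n.\tag{4}$$

### B.1 Probes: proof of (I2)

Let $j\ge1$ and consider a probe started at time $t$. For $0\le k\le J$, its $k$-th error column is
$$(Ay+w_{t+k})/a,\qquad y=A^kx_t+\sum_{r<k}A^{k-1-r}w_{t+r}.\tag{5}$$
By (4), (I4) for round $j-1$, and $q_{j-1}\le2q_j$,
$$\|Ay\|\le\Lambda\sqrt{q_j},\qquad\|y\|\le\Lambda\sqrt n.\tag{6}$$

In round $0$, split each error matrix into the response to the noise and the response $\Delta^\circ$ to earlier impulses. The noise part has columns $(Ay+w_{t+k})/a$, where $y$ is a state of the uncontrolled system and $a\ge a_0$. The probes last $2m(J+1)$ steps, so (6) holds again. Block $k$ of $\Delta^\circ$ is
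$$\sum_{r\ge1}\Gamma^{-r}A^{k+r(J+1)}BN_0\Pi_r,$$
where the $\Pi_r$ are partial permutation matrices. Thus $\Delta^\circ$ is determined by $N_0$. A large enough $\Gamma=e^C$ makes its norm, and its products with $A$, $B$, $M_0$ and the other copy's $\Delta^\circ$, at most $\epsilon/4$.

It remains to treat the noise columns. There are $m(J+1)$ per matrix, so passing from columns to operator norms costs a factor $\Lambda$.

If $X$ is determined before the probes of round $j$, then (F2) and (6) give
$$\|X^\top(Ay+w_{t+k})\|/a\le\Lambda\|X\|_F/b_j.$$
This covers $X=A,B,M_j,M_{j-1},\Delta^\circ$, each of which has Frobenius norm at most $\Lambda$.

Two distinct columns from rounds $j$ or $j-1$ end in distinct noise vectors $w,w'$. By (4) and (6),
$$|(Ay+w)^\top(Ay'+w')|\le\|Ay\|\|Ay'\|+\|A^\top w\|\|y'\|+\|A^\top w'\|\|y\|+|w^\top w'|\le\Lambda(q_j+\sqrt n).$$
The product of their amplitudes is at least $b_j^2q_j/4$, and $b_jq_j\ge\sqrt n$. So their normalized inner product is at most $\Lambda/b_j$.

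Finally, the terms $Ay/a$ contribute $\Lambda/b_j$ to $\|\Delta_j\|$. The terms $w/a$ contribute at most $\Lambda_1\sqrt n/a_j\le\Lambda_1(\sqrt n/b_j)^{1/2}$. This proves (I2).

### B.2 Boundedness of states: proof of (I4)

By (I2), $\|\hat M_j^\top\hat M_j'-M_j^\top M_j\|\le3\epsilon$. With (I1) and (I3), Lemmas 4.1 and 4.2 apply to $\bar L=A+B\bar K_j$. In particular, $\bar K_j$ is stabilizing. We also have
$$\|Z_j\|_F\le\Lambda\sqrt{q_j},\qquad\|Z_jA\|_F,\|Z_jB\|_F\le\Lambda,$$
with constants determined by $\Lambda_1$.

A rest with $\bar K_j$ begins just after a probe of round $j$ or $j+1$. At that time $t$, the matrix $Z_j$ is determined and $\|Ax_t\|\le\Lambda a_j$. After the two zero inputs, $x_{t+2}=A(Ax_t)+Aw_t+w_{t+1}$. By (F2), $\|Z_jx_{t+2}\|\le\Lambda a_j$.

From then on $x_{r+1}=\bar Lx_r+\zeta_r$, where $\zeta_r=B\nu_r+w_r$ and $\nu_r=0$ outside the dither. Since $\eta^2\le q_j\le2\sqrt n$, (F2) gives $\|Z_j\zeta_r\|\le\Lambda\sqrt{q_j}$ and $\|\zeta_r\|\le\Lambda\sqrt n$. By Lemma 4.2, the state after $i\ge1$ feedback steps satisfies
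$$\|Z_jx\|\le\Lambda e^{-i/C}a_j+\tfrac12\Lambda_2\sqrt{q_j},\qquad\|x\|\le\Lambda e^{-i/C}a_j+\tfrac12\Lambda_2\sqrt n.\tag{7}$$
Here $\Lambda_2\ge4$ is determined by the bounds on $\zeta_r$. For $i\ge b_j^2$ and large $b_0$, the first term in each bound is at most $\sqrt{q_j}$. This proves (I4).

### B.3 Dither: proof of (I1) for round $j+1$

Condition on the start of the dither, and let $X$ be a matrix determined at that time. Let $\mathcal G_t$ be the history just before $\nu_t$ is drawn. Since $\mathbb E[\nu_tx_{t+1}^\top\mid\mathcal G_t]=\eta^2B^\top$, the matrices
$$X\nu_tx_{t+1}^\top\hat Y_j-\eta^2XB^\top\hat Y_j\tag{8}$$
are martingale differences.

By (F2), $\|X\nu_t\|_{L^{2\ell}}\le\Lambda\eta\|X\|_F$. Also $\|\hat Y_j^\top x\|\le C\|Z_jx\|$. Hence Lemma 4.2, (I4) at the end of the rest, and Minkowski's inequality give $\|\hat Y_j^\top x_{t+1}\|_{L^{2\ell}}\le\Lambda\sqrt{q_j}$. By Hölder's inequality, (F3) and Markov's inequality,
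$$\|X(N_{j+1}-B^\top\hat Y_j)\|_F\le\frac{\Lambda\|X\|_F\sqrt{q_j}}{\eta b_j}=\frac{\Lambda\|X\|_F}{\sqrt{b_j}}.\tag{9}$$

By (I2), $\|B^\top(\hat Y_j-Y_j)\|\le C\epsilon_j$. Taking $X=I_d$, $X=B$ and $X=\hat Y_j^\top B$ in (9) gives
$$\|N_{j+1}\|\le C+\Lambda\sqrt{d/b_j},\tag{10}$$
$$\|BN_{j+1}-\Omega Y_j\|\le C\epsilon_j,\qquad\|\hat Y_j^\top BN_{j+1}-Y_j^\top\Omega Y_j\|\le C\epsilon_j.\tag{11}$$
Since $\|\Omega Y_j\|\le2H^3$, (I1) follows for round $j+1$. Then B.1 gives (I2) for that round.

### B.4 Normalization: proof of (I3) for round $j+1$

Let $V$ be the matrix of Lemma 4.3 for $Y=Y_j$ and $\mu=\lambda_j$. By (I2) for rounds $j$ and $j+1$,
$$\|\hat Y_j^\top\hat Y_j'-Y_j^\top Y_j\|\le C\epsilon_j,\qquad\|\hat Y_j^\top\Delta_{j+1}\|\le C\epsilon_j.$$
With (11), this gives $\|\hat V_{j+1}-V\|\le C\epsilon_j$. Since $V\succeq\lambda^2I$, we get $\|D_{j+1}\|\le2/\lambda$.

Now $Y_{j+1}Y_{j+1}^\top=BN_{j+1}\hat V_{j+1}^{-1}N_{j+1}^\top B^\top$ is within $C\epsilon_j$ of $\Omega Y_jV^{-1}Y_j^\top\Omega$. By Lemma 4.3,
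$$\|Y_{j+1}Y_{j+1}^\top-\Omega\|\le\lambda_j+C\epsilon_j\le\lambda_{j+1}.$$
This completes the induction.

### B.5 Proof of Lemma 4.4

Each probe step or zero-input step of round $j$ adds at most $\Lambda p_ja_j^2$ to $\mathcal D_T$. There are at most $Cm$ such steps. Under feedback with $\bar K_j$, since $\eta^2d\le p_jq_j$,
$$\|u_t-K_*x_t\|\le\Lambda\sqrt{p_j}\,\|Z_jx_t\|+\sqrt{p_jq_j}.$$
By (7), each rest or dither also adds at most $\Lambda p_ja_j^2$. So round $j$ adds at most
$$\Lambda p_ja_j^2\le\Lambda b_0^2(2^j+d)(2^j+\sqrt n).$$
A round that starts before time $T$ has $2^j\le r:=\min\{\sqrt T,\,2(d+\sqrt n)\}$. Summing over these rounds gives $\Lambda[r(d+\sqrt n)+\ell d\sqrt n]\le\Lambda U$.

In the last round, $j\ge1$ and $b_j\ge b_0(d+\sqrt n)$. Then (10) gives $\|N_j\|\le C$, and (I2) gives $\|\Delta_j\|\le2\epsilon$. By Lemma 4.1 and (F1), $\|K_0\|\le C$ and $s(A+BK_0)\le C$. Hence $\|P_{K_0}\|\le C$. The rank bound holds by construction. ∎

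## C ANALYSIS OF THE SECOND PHASE

Suppose the phase starts before time $T$. Then
$$b_0^2(d+\sqrt n)^2\le\tau_0\le T,\qquad U\ge n+d^2,\qquad\tau_0\le\Lambda U.$$
We prove by induction that $K_k$ is stabilizing and $\|P_{K_k}\|\le\bar H$.

Fix an epoch and write $K,\tau,\eta,\varrho$ for its parameters, with $L=A+BK$. By the induction hypothesis, $\|K\|,s(L)\le C$ and $\|L\|_F\le CS$. For large $b_0$, we have $\eta\le1$ and $\varrho\le1/C$.

By (F2), a half-epoch that starts at $x$ ends at a state of norm at most $\|x\|/2+C\sigma\sqrt{n+\ell}$. With (I4), all half-epochs therefore start at norm at most $\Lambda\sqrt n$, where $\Lambda$ does not depend on $b_0$. So we may assume $\tau\ge\ell\|x\|^2+\ell^2$ at each start.

Let $X$ be determined at the start of a half-epoch. The linear map from the disturbances to $(Xx_t)_t$ has Frobenius norm at most $C\sqrt\tau\|X\|_F$ and operator norm at most $C\|X\|$. By (F2), for $z\le\tau$,
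$$\Big(\sum_t\|Xx_t\|^2\Big)^{1/2}\le C\sigma\sqrt\tau\|X\|_F\tag{12}$$
with probability at least $1-e^{-z}$. The same bound holds in $L^\ell$.

### C.1 Estimating the gradient

Take $z=c(n+\ell)$. For fixed unit vectors $v,v'$, (12) and (F5) give
$$\sum_t(v'^\top w_t)(v^\top x_t)\le C\sigma^2\sqrt{\tau z}.$$
Bernstein's inequality for conditionally sub-exponential variables gives $|\sum_t(v^\top w_t)^2-\tau|\le c\sigma^2\sqrt{\tau z}$. Each bound fails with probability at most $2e^{-z}$. A union bound over $1/4$-nets of the sphere yields
$$\Big\|\sum_tw_tx_t^\top\Big\|+\Big\|\sum_tw_tw_t^\top-\tau I\Big\|\le C\sigma^2\sqrt{\tau(n+\ell)}.$$
The same holds with the last step omitted. Expanding $x_{t+1}=Lx_t+w_t$ then shows $\sum_tx_tx_t^\top\succeq\tau I/2$. Thus the least squares error is at most $\varrho$ in operator norm.

After thresholding, $\|\hat L-L\|\le2\varrho$. By Weyl's inequality, each singular value of $\hat L$ is at most the corresponding one of $L$. Put $X=\hat P\hat L$. By (F1) and the two Lyapunov equations,
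$$\|X-P_KL\|\le C\varrho,\qquad\|X\|_F\le CS.$$

In the dither, the matrices $\nu_tx_{t+1}^\top X-\eta^2B^\top X$ are martingale differences, as in (8). Their conditional second moments are at most
$$d\eta^2\big(\|X^\top Lx_t\|^2+C\|X\|_F^2\big).$$
By (12), the square root of the sum of these moments has $L^\ell$ norm at most $C\sigma S\eta\sqrt{d\tau}$. If the dither starts at $x$, then (F2) and $\tau^{1/\ell}\le e$ bound the $L^\ell$ norm of the largest difference by
$$CS\eta\sqrt d\,(\|x\|+\sigma\sqrt\ell)\le C\sigma S\eta\sqrt{d\tau/\ell}.$$
So (F3) gives $\|(\hat B-B)^\top X\|_F^2\le C\sigma^2S^2d\ell/(\tau\eta^2)$.

The gradient error is $\xi_k=(\hat B-B)^\top X+B^\top(X-P_KL)$. Since $\|B\|_F\le S$,
$$\|\xi_k\|_F^2\le C\sigma^4\Big(Sd\sqrt{\ell/\tau_k}+S^2(n+\ell)/\tau_k\Big).\tag{13}$$
For large $b_0$, the right sides sum over $k$ to at most $1/2$.

### C.2 Descent

Put $\Psi=K+B^\top P_KL$. For $K'=K+\Delta$ and $L'=A+BK'$, direct expansion gives
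$$\mathcal A:=Q+K'^\top K'+L'^\top P_KL'-P_K=\Delta^\top\Psi+\Psi^\top\Delta+\Delta^\top(I+B^\top P_KB)\Delta.$$
If $K'$ is stabilizing, then
$$\operatorname{Tr}(P_{K'}-P_K)=\operatorname{Tr}(\mathcal A\Sigma'),\qquad\Sigma'=\sum_tL'^t(L'^\top)^t\succeq I.\tag{14}$$

Let $g(K)=\operatorname{Tr}(P_K-P_*)$. We always have $\mathcal A\succeq-\Psi^\top\Psi$. Taking $K'=K_*$, for which $\|\Sigma'\|\le H^2$, gives $g(K)\le H^2\|\Psi\|_F^2$. Taking $K_*$ as the base point, where $\Psi=0$, gives
$$\|K-K_*\|_F^2\le g(K)\le C\|K-K_*\|_F^2.\tag{15}$$

The update is $\Delta=-\alpha(\Psi+\xi_k)$, and $\alpha(I+B^\top P_KB)\preceq I$. Hence
$$\mathcal A\preceq\alpha(\xi_k^\top\xi_k-\Psi^\top\Psi).$$
Since $Q\succeq I$, it follows that
$$L'^\top P_KL'+(1-\|\xi_k\|^2)(Q+K'^\top K')\preceq P_K.$$
So $K_{k+1}$ is stabilizing and $P_{K_{k+1}}\preceq P_{K_k}/(1-\|\xi_k\|^2)$. The product of these factors over all epochs is at most $2$, which closes the induction. Finally, (14) gives
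$$g(K_{k+1})\le(1-\beta)g(K_k)+C\|\xi_k\|_F^2.\tag{16}$$

### C.3 Proof of Lemma 4.5

By (12) and (15), epoch $k$ adds at most $C\sigma^2\tau_kg(K_k)+2Sd\sqrt{\tau_k\ell}$ to $\mathcal D_T$. Since $(1-\beta)(1+\beta/2)\le1-\beta/2$, unrolling (16) gives
$$\sum_k\tau_kg(K_k)\le C\tau_0g(K_0)+C\sum_k\tau_k\|\xi_k\|_F^2,$$
where the last sum is over completed epochs. By (15) and the rank bound, $g(K_0)\le C(m+S^2)$. There are at most $C\ell$ epochs, and $\sum_k\sqrt{\tau_k}\le C\sqrt T$. With (13), the total is at most $C\sigma^6Sd\sqrt{T\ell}+\Lambda(\tau_0+n)$, and $\tau_0+n\le\Lambda U$. ∎

## D REGRET DECOMPOSITION AND FINAL BOUND

**Lemma D.1.** For every learner and $z\ge1$, with probability at least $1-3e^{-z}$,
$$\mathcal D_T/C-C\sigma^2(S^2+z)\le\bar{\mathrm R}(T)\le C\mathcal D_T+C\sigma^2(S^2+z).$$

*Proof.* Put $\tilde x_t=x_t-x_t^*$, $\tilde u_t=u_t-u_t^*$ and
$$\mathcal E=\sum_{t<T}(\tilde x_t^\top Q\tilde x_t+\|\tilde u_t\|^2).$$
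With $e_t=u_t-K_*x_t$, we have $\tilde u_t=K_*\tilde x_t+e_t$ and $\tilde x_{t+1}=L_*\tilde x_t+Be_t$. Hence $\mathcal D_T/C\le\mathcal E\le C\mathcal D_T$.

By (1),
$$\tilde x_t^\top Qx_t^*+\tilde u_t^\top u_t^*=\tilde x_t^\top P_*x_t^*-\tilde x_{t+1}^\top P_*L_*x_t^*.$$
Expanding the costs and summing gives
$$\bar{\mathrm R}(T)=\mathcal E+2\sum_{t=1}^{T-1}\tilde x_t^\top P_*w_{t-1}-2\tilde x_T^\top P_*L_*x_{T-1}^*.$$
Since $\tilde x_t$ is $\mathcal F_{t-1}$-measurable, (F5) bounds the middle term in absolute value by $\mathcal E/4+C\sigma^2z$. We have $\|\tilde x_T\|^2\le C\mathcal E$, and (F2) gives $\|L_*x_{T-1}^*\|^2\le C\sigma^2(S^2+z)$. So the last term is at most $\mathcal E/4+C\sigma^2(S^2+z)$ in absolute value. ∎

**Proof of Theorem 4.1.** The bound on $\bar{\mathrm R}(T)$ follows from Lemmas 4.4, 4.5 and D.1 with $z=\ell$.

For $\mathrm R(T)$, telescoping with (1) gives
$$\mathrm R_*(T)\le2\sum_{t<T}w_t^\top P_*L_*x_t^*+\sum_{t<T}(w_t^\top P_*w_t-\operatorname{Tr}P_*).$$
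By (F2) and (F5), the first sum is at most $C\sigma^2\sqrt n(\sqrt{T\ell}+\ell)$. The terms of the second sum are conditionally centered and sub-exponential with norm at most $C\sigma^2n$. Bernstein's inequality bounds that sum by $C\sigma^2n(\sqrt{T\ell}+\ell)$. For conditionally independent coordinates, the Hanson–Wright moment generating function bound improves this to $C\sigma^2(\sqrt{nT\ell}+\ell)$. Adding $\bar{\mathrm R}(T)$ completes the proof. ∎

## E LOWER BOUNDS

Take $A=avv^\top$ and $B=vh^\top$, with $\|v\|=1$ and $h\in\mathbb R^d$. Then $y_t=v^\top x_t$ obeys
$$y_{t+1}=ay_t+h^\top u_t+\omega_t,\qquad\omega_t=v^\top w_t.$$
The rest of the state is independent noise. The scalar Riccati equation is $p=1+a^2p/(1+p\|h\|^2)$, and
$$K_*x_t=-\kappa_hhy_t,\qquad\kappa_h=\frac{ap}{1+p\|h\|^2}.$$

Call the system *admissible* if $a=1/2$ and $\|h\|\le1$, or if $a=2$ and $1/20\le\|h\|\le20$. In both cases $p$ is bounded by an absolute constant, and $L_*$ is symmetric with norm at most $1/2$. So admissible systems lie in the classes described in Section 4.4. Stability of $L_*$ gives, for every $\tau$,
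$$\sum_{t<\tau}\|u_t\|^2+\sum_{t\le\tau}y_t^2\le c\Big(\mathcal D_\tau+\sum_{t<\tau}\omega_t^2\Big).\tag{17}$$

### E.1 Stable systems

**Lemma E.1.** For $T$ above an absolute constant and every learner, some admissible system has $\mathcal D_T\ge c\min\{T,d\sqrt T\}$ with probability at least $1/3$.

*Proof.* Let $a=1/2$ and draw $h$ uniformly from $\{\pm\varepsilon\}^d$, where $\varepsilon^2=\min\{1/d,\,c_3/\sqrt T\}$. Then $\kappa_h\in[1/4,2/3]$ does not depend on the signs. Let $\mathcal H$ be the event
$$\mathcal D_T\le d\varepsilon^2T/1600,\qquad\sum_{t<T}\omega_t^2\le2T,\qquad\sum_{t<T}y_t^2\ge T/10.$$
Each of the last two conditions holds with probability at least $0.99$. For the last, note that $|y_{t+1}|\ge1$ has conditional probability at least $0.3$.

On $\mathcal H$, (17) gives $\sum y_t^2\le cT$, and hence $\sum\|u_t\|^2\le c'd\varepsilon^2T$ for an absolute $c'$. The estimate $\hat h=-\sum u_ty_t/(\kappa_h\sum y_t^2)$ satisfies
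$$\|\hat h-h\|^2\le\frac{\mathcal D_T}{\kappa_h^2\sum y_t^2}\le\frac{d\varepsilon^2}{10}.$$
So at most a tenth of its signs are wrong.

Modify the learner to play zero once its total input energy would exceed $c'd\varepsilon^2T$. This changes nothing on $\mathcal H$. Flipping coordinate $i$ of $h$ gives Kullback–Leibler divergence $2\varepsilon^2\mathbb E\sum_tu_{t,i}^2$. Its average over $i$ is at most $2c'c_3^2$. For small $c_3$, Pinsker's inequality shows that the expected fraction of wrong signs is at least $0.45$. Hence $\mathbb P(\mathcal H)\le0.62$, and the first condition in $\mathcal H$ fails with probability at least $1/3$. ∎

### E.2 Unstable systems

Let $a=2$ and draw $v$ uniformly from the sphere. Let $\tau=2k\ge c_4\log(2nd)$ with $c_4$ large, and put $\mathcal V=\sum_{t<\tau}(h^\top u_t)^2$. We first show that holding the state down requires a large effective input.

**Lemma E.2.** For an absolute $c_5>0$, every fixed $h$ and every learner,
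$$\mathbb P\big(|y_\tau|\le2^k,\ \mathcal V\le c_5(\tau+\sqrt{n\tau})\big)\le0.1.$$

*Proof.* Condition on the learner's random seed. We split into two cases according to a small absolute constant $c_6$.

*Case $k\ge c_6n$.* For small $c_5$ the event implies $\mathcal V\le\tau/100$. Fix $v$, and set the inputs to zero once $\mathcal V$ would exceed $\tau/100$. The resulting law has divergence at most $k/100$ from the zero-input law. Under that law, $y_\tau$ is Gaussian with standard deviation at least $2^{\tau-1}$, so $|y_\tau|\le2^k$ has probability at most $2^{1-k}$. By data processing, our event has probability at most
$$\frac{k/100+\log2}{(k-1)\log2}\le0.1.$$

*Case $k<c_6n$.* Put $y=(y_1,\dots,y_k)$ and $r=c_7\sqrt{nk}$ with $c_7\le1$. We choose $c_7$, then $c_6$, then $c_5$, each sufficiently small. Solving the recursion backwards gives
$$y_t=2^{t-\tau}y_\tau-\sum_{i=t}^{\tau-1}2^{t-i-1}(h^\top u_i+\omega_i).$$
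With probability at least $0.99$ we have $\sum_{t<\tau}\omega_t^2\le4k$. In that case our event implies $\|y\|\le2+\sqrt{\mathcal V}+2\sqrt k\le\sqrt r$.

Let $X=[x_1\cdots x_k]$. Then $X^\top X$ is $yy^\top$ plus a standard Wishart matrix with $n-1$ degrees of freedom. Outside an event of probability $0.01$, the bound $\|y\|^2\le r$ therefore implies
$$\mathcal W=\{\|X^\top X/n-I\|\le\zeta\},\qquad\zeta=c\sqrt{k/n}.$$
We may assume $(k+2)/n\le\zeta\le1/4$ and $\zeta r\le k/4$. It remains to bound $\mathbb P(\mathcal W,\ \|y\|^2\le r)$.

Let $\mathbb P_0$ be the law under which $X$ is standard Gaussian and independent of $v$. With $\varphi$ the standard normal density,
$$\frac{d\mathbb P}{d\mathbb P_0}=\prod_{t<k}\frac{\varphi(y_{t+1}-2y_t-h^\top u_t)}{\varphi(y_{t+1})}.$$
Under $\mathbb P_0$ and given $X$, the vector $y=X^\top v$ has density
$$f_X(y)=\frac{\Gamma(n/2)}{\pi^{k/2}\,\Gamma((n-k)/2)}\,\frac{\big(1-y^\top(X^\top X)^{-1}y\big)_+^{(n-k-2)/2}}{\det(X^\top X)^{1/2}},$$
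where $\Gamma(\cdot)$ is the gamma function. The ratio of gamma functions is at most $(n/2)^{k/2}$. So on $\mathcal W$,
$$f_X(y)\le e^{\zeta(k+\|y\|^2)}\prod_{t=1}^k\varphi(y_t).$$

Given $X$, the inputs are fixed. Thus $\prod_t\varphi(y_{t+1}-2y_t-h^\top u_t)$ is the density of an *open-loop* trajectory. Its endpoint is Gaussian with standard deviation at least $2^{k-1}$. Integrating over $y$ and then over $X$ gives
$$\mathbb P(\mathcal W,\ \|y\|^2\le r)\le e^{\zeta(k+r)}\sqrt r\,2^{1-k}\le2\sqrt n\,(\sqrt e/2)^k\le0.01.\qquad∎$$

When $h$ is unknown, a large effective input requires a much larger actual input.

**Lemma E.3.** For every learner and every $\tau$ as above, some admissible system satisfies, with probability at least $1/2$,
$$\mathcal D_\tau\ge c\max\{d\sqrt\tau,\ d\sqrt{n/\tau},\ \sqrt{n\tau}\}-2\tau.$$

*Proof.* Draw $h\sim\mathcal N(0,I/d)$ independently of $v$. Let $\mathsf u$ be $c_8$ times the maximum in the statement, where $c_8=\min\{1,c_5/50\}$. Modify the learner to play zero once its total input energy would exceed $\mathsf u$.

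Given $v$ and the history, $h$ is Gaussian with some mean $\hat h_t$ and covariance $(dI+\sum_{i<t}u_iu_i^\top)^{-1}\preceq I/d$. By the law of total variance,
$$\mathbb E\|\hat h_\tau\|^2=\mathbb E\operatorname{Tr}\Big[I/d-\Big(dI+\sum_{t<\tau}u_tu_t^\top\Big)^{-1}\Big]\le\min\{\mathsf u/d^2,\ \tau/d,\ 1\}.$$
Doob's inequality for the martingale $\hat h_t$ gives
$$\mathbb E\mathcal V\le\mathbb E\sum_{t<\tau}\|u_t\|^2\big(\|\hat h_t\|^2+1/d\big)\le\mathsf u\big(4\min\{\mathsf u/d^2,\tau/d,1\}+1/d\big).$$
Pair the three terms of the maximum with the three terms of the minimum, in order. In each case the right side is at most $5c_8(\tau+\sqrt{n\tau})$.

By Markov's inequality and Lemma E.2, the modified learner has $|y_\tau|>2^k$ with probability at least $0.8$. So with that probability the original learner has $y_\tau^2>2^\tau\ge\mathsf u$ or input energy above $\mathsf u$. Each of the events "$h$ is admissible" and $\sum_{t<\tau}\omega_t^2\le2\tau$ has probability at least $0.9$. Apply (17), and then fix a suitable admissible pair $(v,h)$. ∎

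### E.3 Proof of Theorem 4.2

The quantity $\mathcal D_T$ is nondecreasing in $T$. It suffices to obtain each of the three terms separately, up to a constant, with probability at least $1/3$. Let $c_9$ be a small absolute constant. Values of $\tau$ are rounded to even integers.

- **The term $d\sqrt T$.** If $T\le c_9d^2$, use Lemma E.3 with $\tau\approx T$. Otherwise use Lemma E.1.
- **The term $d\sqrt{n/\log(2nd)}$.** Use Lemma E.3 with $\tau\approx c_4\log(2nd)$. The subtracted $2\tau$ is negligible when $nd$ exceeds an absolute constant. For bounded $nd$, the first term suffices.
- **The term $\sqrt{n(n\wedge T)}$.** The first term suffices if $d\ge\sqrt n$ or $n$ is bounded. Otherwise $\tau\approx T\wedge c_9n$ is allowed in Lemma E.3 and gives the claim.

Now apply Lemma D.1 with $z=\log36$, which costs probability $1/12$. Its additive constant is absorbed when $c_1$ is large, since the claimed rate is at least $\sqrt T$. ∎

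### E.4 Proof of Proposition 4.3

Take $a=2$ and $h\sim\mathcal N(0,I/d)$, and condition on the noise and the learner's seed. Apply Gram–Schmidt to $u_0,\dots,u_{k-1}$ as they are played, adding an arbitrary new direction when an input is dependent. Each resulting unit vector $f_i$ depends on $h$ only through the earlier products $h^\top f_r$. Hence the $k$ products are independent $\mathcal N(0,1/d)$ variables, and the remaining component of $h$ is Gaussian in the other $k$ dimensions.

With probability at least $\frac12(2^{-k-1})^k$, every product is at most $2^{-k}/\sqrt d$ in absolute value and the remaining component has norm in $[1/2,1]$. Then $h$ is admissible and $|h^\top u_t|\le2^{-k}\|u_t\|$ for $t<k$.

With probability at least $1/2$, the noise satisfies $|\sum_{t<k}2^{-t}\omega_t|\ge1/2$ and $\sum_{t<k}\omega_t^2\le2k$. On both events, either some $\|u_t\|^2\ge2^k$, or
$$|y_k|=2^{k-1}\Big|\sum_{t<k}2^{-t}(\omega_t+h^\top u_t)\Big|\ge2^{k-3}.$$
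In either case the learner pays at least $2^k$, while the optimal controller pays at most $ck$ by (17). The joint probability is at least $2^{-k^2-k-2}>2^{-2k^2}$. Fixing a suitable $h$ completes the proof. ∎

## F TECHNICAL THEOREMS AND LEMMAS

**(F1) Stable matrices.**

- If $s(L)\le s$, then $\|L^t\|\le s(1-1/s)^t$. Indeed, $L$ contracts the norm $\sum_t\|L^tx\|$ by the factor $1-1/s$.
- If $s(L)\|\Delta\|\le1/2$, then $s(L+\Delta)\le2s(L)$. This follows by summing $(L+\Delta)^t=L^t+\sum_{i<t}(L+\Delta)^i\Delta L^{t-1-i}$.
- If $P\succeq0$ and $P\succeq I+L^\top PL$, then $\|L^t\|^2\le\|P\|(1-1/\|P\|)^t$, and so $s(L)\le2\|P\|^{3/2}$.

**(F2) Sub-Gaussian vectors** (Hsu et al., 2012). Suppose $\mathbb Ee^{v^\top\zeta}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. For a fixed matrix $X$, with probability at least $1-e^{-z}$,
$$\|X\zeta\|\le\sigma(\|X\|_F+\sqrt{2z}\,\|X\|).$$
Consequently $\|X\zeta\|_{L^p}\le c\sigma(\|X\|_F+\sqrt p\,\|X\|)$. By iterated conditioning, this applies to a stack of successive noise vectors and dither vectors of level at most $\sigma$.

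**(F3) Hilbert space martingales** (Pinelis, 1994, Theorem 4.1). Let $\zeta_1,\dots,\zeta_\tau$ be martingale differences in a Hilbert space, and let $p\ge2$. Then
$$\Big\|\sum_t\zeta_t\Big\|_{L^p}\le c\sqrt p\,\Big\|\Big(\sum_t\mathbb E_{t-1}\|\zeta_t\|^2\Big)^{1/2}\Big\|_{L^p}+cp\,\big\|\max_t\|\zeta_t\|\big\|_{L^p}.$$
In particular, the left side is at most $cp\sqrt\tau\max_t\|\zeta_t\|_{L^p}$. For matrices we use the Frobenius norm.

**(F4) Gaussian sketches** (Koltchinskii and Lounici, 2017). Let $N\in\mathbb R^{d\times m}$ have independent $\mathcal N(0,1/m)$ entries. For $z\ge1$, put $r=(\|B\|_F^2+z\|B\|^2)/m$. With probability at least $1-e^{-z}$,
$$\|BNN^\top B^\top-BB^\top\|\le c(\|B\|\sqrt r+r).$$

**(F5) Exponential supermartingale.** Let $v_t$ be $\mathcal F_t$-measurable and fix $\theta>0$. By Assumption 2.1 and Markov's inequality, with probability at least $1-e^{-z}$,
$$\sum_tv_t^\top w_t\le\frac{\theta\sigma^2}2\sum_t\|v_t\|^2+\frac z\theta .$$
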